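\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathbb{H}^2}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Stochastic Maximum Principle\\
with Time-varying Delay and Convex Control Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the maximum principle of Li and Han for stochastic
control systems with a random time-varying delay in the state and in the control.
The control set is convex, the dynamics are differentiable and Lipschitz, and the
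cost gradients grow at most linearly. The proof uses no variational equation and
does not differentiate the state with respect to the control. It consists of one
contraction estimate, It\^o's product rule and dominated convergence. When the
delayed time has an absolutely continuous inverse, we obtain the pointwise
inequality almost everywhere, with a Jacobian factor that is missing from the
original statement and cannot be omitted. Without absolute continuity, the same
proof gives an inequality between measures for predictable controls.
\end{abstract}

\section{Introduction}

Let $\tau$ be an adapted, continuous, strictly increasing process with
$0\le\tau(t)\le t$. A control $u$ with values in a convex set $U$ drives the system
\begin{equation}\label{state}
dX_t=b(t,Z_t)\,dt+\sigma(t,Z_t)\,dW_t,\quad X_0=x_0,\qquad
Z_t=(X_t,X_{\tau(t)},u_t,u_{\tau(t)}),
\end{equation}
on $[0,T]$, and is chosen to minimize
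\begin{equation}\label{cost}
J(u)=E\Big[\int_0^T f(t,Z_t)\,dt+g(X_T)\Big].
\end{equation}
The main theorem of Li and Han \cite[Theorem 3.1]{LH} is a first-order necessary
condition for this problem.

The adjoint equations of delayed systems are anticipated backward stochastic
differential equations, introduced by Peng and Yang \cite{PY}. Chen and Wu
\cite{CW} used them for a constant delay. Agayeva \cite{Ag} had earlier studied
variable delays, Guatteri and Masiero \cite{GM} allow delays given by measures, and
Cheng \cite{Ch} treats infinite delays. The proofs in \cite{CW,GM,LH,Ch} follow the
classical scheme for convex control sets \cite{Be}. One solves a linearized state
equation, the \emph{variational equation}, and shows that the difference quotients
of the state converge to its solution. One then differentiates the cost, and
finally eliminates that solution by duality. In \cite{LH} the convergence step is
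asserted without proof.

Our proof applies the duality directly to the difference of two states. This
expresses the difference of the costs as the desired linear term plus the Taylor
remainders of two scalar functions, the Hamiltonian and $g$. To discard these
remainders it suffices that the state is \emph{Lipschitz} in the control, and the
contraction that constructs the state already shows this. The variational equation
and its convergence lemma are therefore not needed. Neither is the independence of
$\tau$ and $W$, nor the continuity of any derivative.

Exact formulas for the increment of the cost are not new. They go back to Rozonoer
\cite{Ro}, and they underlie the usual proofs of \emph{sufficient} conditions, as
in \cite{OS} and \cite[Section 4]{LH}. The closest calculation we know is that of
Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite[Lemma 2.3]{KSS}. They have no delay, and
they estimate the remainder assuming bounded second derivatives and a diffusion
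coefficient affine in the state. The preprint \cite{RF} also avoids expanding the
state, for jump diffusions, by using the gradient and Hessian of the conditional
expected cost. Our contribution is to observe that the elementary identity proves
\emph{necessity} for \eqref{state}--\eqref{cost} with first derivatives only.

The inequality printed in \cite[Theorem 3.1]{LH} is false as it stands, because it
omits the factor $(\tau^{-1})'(t)$; see Example \ref{ex}. The factor is present in
the proof in \cite{LH} and in the later formulas there, and we prove that intended
statement. Remarks \ref{rem:compare} and \ref{rem:hyp} compare the hypotheses.

Section 2 treats the state equation. Section 3 proves the maximum principle, whose
whole proof consists of Lemma \ref{lem:state}, Lemma \ref{lem:incr} and the
argument that follows the latter. The section ends with complements that this proof
does not use. Section 4 concerns the linear quadratic case.

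\section{The state equation with time-varying delay}

Let $W$ be an $m$-dimensional Brownian motion for a filtration
$(\F_t)_{0\le t\le T}$ that satisfies the usual conditions, and let
$x_0\in L^2(\F_0;\R^d)$. The augmented filtration of \cite{LH} is an example. Write
$\HH$ for the progressively measurable processes with
$\|\varphi\|^2=E\int_0^T|\varphi_t|^2dt<\infty$, and $\Sp$ for the continuous
adapted processes with $E\sup_t|Y_t|^2<\infty$. Norms and dot products are
Euclidean, also for matrices. Put $z=(x,y,u,v)\in\R^d\times\R^d\times\R^k\times\R^k$.
All coefficients are Borel measurable, and $L>0$ is a constant.

\begin{itemize}
\item[(A1)] $\tau$ is adapted, its paths are continuous and strictly increasing,
and $0\le\tau(t)\le t$.
\item[(A2)] The map $z\mapsto(b(t,z),\sigma(t,z))\in\R^d\times\R^{d\times m}$ is
differentiable and $L$-Lipschitz, and $b(\cdot,0)$, $\sigma(\cdot,0)$ are square
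integrable.
\item[(A3)] $f(t,\cdot)$ and $g$ are differentiable, $f(\cdot,0)$ is integrable,
$|\nabla f(t,z)|\le L(1+|z|)$ and $|g_x(x)|\le L(1+|x|)$.
\end{itemize}

If $Y$ is progressively measurable, then so is $Y_\tau=(Y_{\tau(t)})_t$, by (A1).
Fix a nonempty convex set $U\subset\R^k$. A $U$-valued process $u$ is
\emph{admissible} if $u$ and $u_\tau$ belong to $\HH$.

For $\beta,\gamma\in\HH$, the Cauchy--Schwarz and Doob inequalities give, with
$c=2T+8$,
\begin{equation}\label{doob}
Y_t=\int_0^t\beta_s\,ds+\int_0^t\gamma_s\,dW_s\quad\Longrightarrow\quad
E\sup_{s\le t}|Y_s|^2\le c\,E\int_0^t\big(|\beta_s|^2+|\gamma_s|^2\big)ds .
\end{equation}

\begin{lemma}\label{lem:state}
Assume (A1) and (A2), and put $C=2cL^2$. For each admissible $u$, equation
\eqref{state} has a unique solution $X\in\Sp$. If $u'$ is admissible with state
$X'$, and $|u-u'|\le\varepsilon$ everywhere, then
$E\sup_t|X_t-X'_t|^2\le e^{2CT}\varepsilon^2$.
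\end{lemma}

\begin{proof}
We use the standard weighted norm
$\|X\|_*^2=\sup_te^{-2Ct}E\sup_{s\le t}|X_s|^2$, for which $\Sp$ is complete. By
\eqref{doob},
$\Phi^u(X)=x_0+\int_0^\cdot b(s,Z_s)ds+\int_0^\cdot\sigma(s,Z_s)dW_s$ maps $\Sp$
into itself. For arbitrary $X,X'\in\Sp$, the inequality $\tau(s)\le s$ gives
$|Z_s-Z_s'|^2\le2\sup_{r\le s}|X_r-X_r'|^2+2\varepsilon^2$. So \eqref{doob} yields
\[
\|\Phi^u(X)-\Phi^{u'}(X')\|_*^2
\le\sup_te^{-2Ct}\,C\int_0^te^{2Cs}\big(\|X-X'\|_*^2+\varepsilon^2\big)ds
\le\tfrac12\big(\|X-X'\|_*^2+\varepsilon^2\big).
\]
Taking $u'=u$ and $\varepsilon=0$ shows that $\Phi^u$ is a contraction. Taking for
$X,X'$ the two fixed points shows that $\|X-X'\|_*\le\varepsilon$.
\end{proof}

\section{The maximum principle}

By (A3), $J(u)$ is finite for every admissible $u$. Let $\theta(t)=\tau^{-1}(t)$
for $t\le\tau(T)$ and $\theta(t)=T$ for $t>\tau(T)$. The pointwise form of the
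principle contains $\theta'$, so we assume the following. It is removed in
Proposition \ref{prop:sing}.
\begin{itemize}
\item[(A4)] The paths of $\theta$ are absolutely continuous.
\end{itemize}
For $\varphi\in\HH$, let $\widehat\varphi$ be a progressively measurable version of
\[
\widehat\varphi_t=E^{\F_t}\big[\varphi_{\theta(t)}\,\theta'(t)\big]
=E^{\F_t}\big[\varphi_{\tau^{-1}(t)}\,(\tau^{-1})'(t)\,\one_{\{t<\tau(T)\}}\big].
\]
If $Y$ is progressively measurable and $Y_\tau\in\HH$, then conditioning on $\F_t$
and substituting $s=\theta(t)$ give
\begin{equation}\label{dual}
E\int_0^T\widehat\varphi_t\cdot Y_t\,dt
=E\int_0^T\varphi_{\theta(t)}\cdot Y_t\;\theta'(t)\,dt
=E\int_0^T\varphi_s\cdot Y_{\tau(s)}\,ds .
\end{equation}
The same computation for $|\varphi|$ and $|Y|$ shows that all three integrals
converge absolutely. With $Y=1$ it shows that $\widehat\varphi$ is well defined and
integrable.

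Fix an admissible $u^*$, with associated processes $X^*$ and $Z^*$. Given
$p,q\in\HH$, define the Hamiltonian
\[
H(t,z)=p_t\cdot b(t,z)+q_t\cdot\sigma(t,z)+f(t,z).
\]
By (A2) and (A3),
\begin{equation}\label{gradH}
|\nabla H(t,z)|\le L\big(1+|p_t|+|q_t|+|z|\big).
\end{equation}
Hence the components $H_x^*,H_y^*,H_u^*,H_v^*$ of $\nabla H(t,Z_t^*)$ belong to
$\HH$. The adjoint equation is
\begin{equation}\label{adj}
-dp_t=\big[H_x^*(t)+\widehat{H_y^*}(t)\big]dt-q_t\,dW_t-dN_t,\qquad
p_T=g_x(X_T^*).
\end{equation}
A \emph{solution} consists of a c\`adl\`ag adapted $p$ with
$E\sup_t|p_t|^2<\infty$, a process $q\in\HH$, and a square integrable martingale
$N$ with $N_0=0$ and $[N,W]=0$.

\begin{theorem}\label{main}
Assume (A1)--(A4). Let $u^*$ minimize $J$ over the admissible controls, let
$(p,q,N)$ solve \eqref{adj}, and put
\[
\Gamma_t=H_u^*(t)+\widehat{H_v^*}(t)
=H_u^*(t)+E^{\F_t}\big[H_v^*(\tau^{-1}(t))\,(\tau^{-1})'(t)\,
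\one_{\{t<\tau(T)\}}\big].
\]
Then, for $dt\,dP$-almost every $(t,\omega)$,
\begin{equation}\label{mp}
\Gamma_t\cdot(\alpha-u_t^*)\ge0\qquad\text{for all }\alpha\in U .
\end{equation}
In particular, $\Gamma_t=0$ almost everywhere on the set where $u^*_t$ is interior
to $U$.
\end{theorem}

\begin{remark}\label{rem:compare}
The adjoint equation of \cite{LH} is the case $N=0$ of \eqref{adj}. We allow $N$
because a random delay makes the filtration larger than the Brownian one. The
exceptional set in \eqref{mp} does not depend on $\alpha$, so any control
$\alpha_t$ may be substituted, as in \cite{LH}. The words ``for all $t$'' in
\cite{LH} must be read as ``for almost every $t$'', since changing $u^*$ at one
instant affects neither the state nor the cost. Assumption (A4) holds whenever
$\tau^{-1}$ is differentiable, which the proof in \cite{LH} uses.
\end{remark}

\begin{lemma}\label{lem:incr}
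Assume (A1)--(A4). Let $u^*$ and $u$ be admissible, and let $(p,q,N)$ solve
\eqref{adj} for $u^*$. Then
\begin{equation}\label{incr}
J(u)-J(u^*)=E\int_0^T\Gamma_t\cdot(u_t-u_t^*)\,dt+E\int_0^Tr_t\,dt+E\,\bar r,
\end{equation}
where
\begin{align*}
r_t&=H(t,Z_t)-H(t,Z_t^*)-\nabla H(t,Z_t^*)\cdot(Z_t-Z_t^*),\\
\bar r&=g(X_T)-g(X_T^*)-g_x(X_T^*)\cdot(X_T-X_T^*).
\end{align*}
\end{lemma}

\begin{proof}
Put $Y=X-X^*$ and $w=u-u^*$. Then $Y_0=0$ and $dY=\beta\,dt+\gamma\,dW$, where
$\beta_t=b(t,Z_t)-b(t,Z_t^*)$ and $\gamma_t=\sigma(t,Z_t)-\sigma(t,Z_t^*)$ are in
$\HH$. By It\^o's product rule,
\[
p_t\cdot Y_t-\int_0^t\big[p\cdot\beta+q\cdot\gamma
-(H_x^*+\widehat{H_y^*})\cdot Y\big]ds
\]
is a local martingale starting at $0$. Its supremum is integrable, by the
Cauchy--Schwarz inequality and the absolute convergence in \eqref{dual}, so it is a
martingale. Taking expectations at $T$ and using \eqref{dual}, we get
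\begin{equation}\label{ibp}
E[p_T\cdot Y_T]=E\int_0^T\big[p\cdot\beta+q\cdot\gamma-H_x^*\cdot Y
-H_y^*\cdot Y_\tau\big]dt .
\end{equation}
The left side equals $E[g(X_T)-g(X_T^*)-\bar r]$. Add
$E\int_0^T[f(t,Z_t)-f(t,Z_t^*)]dt$ to both sides to obtain
\begin{align*}
J(u)-J(u^*)-E\,\bar r
&=E\int_0^T\big[H(t,Z_t)-H(t,Z_t^*)-H_x^*\cdot Y-H_y^*\cdot Y_\tau\big]dt\\
&=E\int_0^T\big[H_u^*\cdot w+H_v^*\cdot w_\tau+r\big]dt .
\end{align*}
Now apply \eqref{dual} to the term $H_v^*\cdot w_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\alpha\in U$ and set
\[
\Lambda=\{(t,\omega):\Gamma_t\cdot(\alpha-u_t^*)<0\},\qquad
w=\one_\Lambda\,\frac{\alpha-u^*}{1+|\alpha-u^*|},\qquad u^n=u^*+\frac wn .
\]
Each $u^n$ is admissible, because $U$ is convex and $|w|\le1$. Let
$X^n,Z^n,r^n,\bar r^n$ correspond to $u^n$, and put
$\eta_n=2\sup_t|X_t^n-X_t^*|+2/n$. Then $|Z_t^n-Z_t^*|\le\eta_n$, and
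$E\eta_n^2=O(n^{-2})$ by Lemma \ref{lem:state}. Therefore
$\eta=(\sum_n\eta_n^2)^{1/2}$ is square integrable. In particular, $\eta_n\le\eta$
and $\eta_n\to0$ almost surely.

Let $\rho_t^n=|r_t^n|/\eta_n$. Since $H(t,\cdot)$ is differentiable at $Z_t^*$, we
have $\rho^n\to0$ almost everywhere. By the mean value theorem and \eqref{gradH},
\[
\rho_t^n\le2L\big(1+|p_t|+|q_t|+|Z_t^*|+\eta\big)\in L^2(dt\,dP).
\]
Dominated convergence gives $\rho^n\to0$ in $L^2(dt\,dP)$, and hence
\[
E\int_0^T|r_t^n|\,dt\le\|\rho^n\|\,(T\,E\eta_n^2)^{1/2}=o(1/n).
\]
In the same way, $|\bar r^n|/\eta_n$ tends to $0$ almost surely and is at most
$2L(1+|X_T^*|+\eta)$, so $E|\bar r^n|=o(1/n)$. Optimality and \eqref{incr} now give
\[
0\le n\big(J(u^n)-J(u^*)\big)\longrightarrow E\int_0^T\Gamma_t\cdot w_t\,dt .
\]
The integrand is negative on $\Lambda$ and zero elsewhere, so $\Lambda$ is a null
set. Letting $\alpha$ run through a countable dense subset of $U$ proves
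\eqref{mp}.
\end{proof}

\subsection*{Complements}

If $\theta$ is not absolutely continuous, the expression
$E^{\F_t}\{\varphi_{\theta(t)}\,d\theta(t)\}$ in the adjoint equation of \cite{LH}
has to be given a meaning. We read it as $dD^\varphi_t$, where $D^\varphi$ is the
dual predictable projection of $A_t=\int_0^{\theta(t)}\varphi_s\,ds$
\cite[Chapter VI]{DM}. This is the unique right-continuous predictable process of
integrable variation, starting at $0$, such that
$E\int Y\cdot dD^\varphi=E\int Y\cdot dA$ for all bounded predictable $Y$. Under
(A4), $dD_t^\varphi=\widehat\varphi_t\,dt$.

\begin{proposition}\label{prop:sing}
Assume only (A1)--(A3), and take the controls to be predictable. Let $u^*$ be
optimal, and let $(p,q,N)$ solve \eqref{adj} with $dD^{H_y^*}$ in place of
$\widehat{H_y^*}\,dt$. Write
$H_u^*(t)\,dt+dD_t^{H_v^*}=\Gamma_t\,d\kappa_t$, where $\Gamma$ is predictable and
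$\kappa_t$ is $t$ plus the variation of $D^{H_v^*}$ on $[0,t]$. Then \eqref{mp}
holds $d\kappa\,dP$-almost everywhere.
\end{proposition}

\begin{proof}
The measure $dA$ is the image of $\varphi_s\,ds$ under $\tau$. Hence
$E\int Y\cdot dD^\varphi=E\int_0^T\varphi\cdot Y_\tau\,dt$ for bounded predictable
$Y$. The variation of each component of $D^\varphi$ is dominated by
$D^{|\varphi|}$. So the identity extends, with absolute convergence, to predictable
$Y$ with $Y_\tau\in\HH$. It replaces \eqref{dual}, which was the only use of (A4).
The product rule gains no new term, since $X-X^*$ is continuous and $D^{H_y^*}$ has
finite variation. The set $\Lambda$ and the process $w$ are now predictable. The
proofs above therefore apply with $\Gamma_t\,d\kappa_t$ in place of $\Gamma_t\,dt$.
\end{proof}

Theorem \ref{main}, like the theorem in \cite{LH}, takes the adjoint processes as
given. The next result shows that they exist, with no smallness condition of the
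kind imposed in \cite[Lemma 3.3]{LH}. Adding an orthogonal martingale is standard
\cite{EPQ}, and the estimate by duality is in the spirit of \cite{LZ}.

\begin{proposition}\label{prop:adj}
Assume (A1)--(A4). For every admissible $u^*$, equation \eqref{adj} has a unique
solution. Moreover, if $p,q\in\HH$ satisfy \eqref{adj} with $N=0$, as in \cite{LH},
then $E\sup_t|p_t|^2<\infty$ holds automatically.
\end{proposition}

\begin{proof}
We first recall a classical bound for projections \cite[Chapter VI]{DM}. For
$0\le\varphi\in\HH$ and $K_t=\int_0^t\widehat\varphi_s\,ds$, identity \eqref{dual}
gives
\[
E(K_T\wedge n)^2\le2E\int_0^T(K_t\wedge n)\,\widehat\varphi_t\,dt
\le2E\Big[(K_T\wedge n)\int_0^T\varphi_t\,dt\Big].
\]
Thus $EK_T^2\le4T\|\varphi\|^2$. Consequently
$\int_0^T|\widehat\varphi_t|\,dt\in L^2(P)$ for every $\varphi\in\HH$. Together
with Doob's inequality, this proves the last assertion.

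Given $p,q\in\HH$, put $I_t=\int_0^t(H_x^*+\widehat{H_y^*})\,ds$ and
$M_t=E^{\F_t}[g_x(X_T^*)+I_T]$. By the Kunita--Watanabe decomposition \cite{KW},
the square integrable martingale $M$ is uniquely of the form
$M_0+\int\bar q\,dW+N$, with $\bar q\in\HH$ and $N$ as in the definition of a
solution. Put $\bar p=M-I$. The solutions of \eqref{adj} correspond to the fixed
points of $(p,q)\mapsto(\bar p,\bar q)$.

Let $\|\varphi\|_\lambda^2=E\int_0^Te^{\lambda t}|\varphi_t|^2dt$, and let $\delta$
denote the difference arising from two inputs. Then $\delta\bar p_T=0$, and
$|\delta H_x^*|$ and $|\delta H_y^*|$ are at most $L|\delta(p,q)|$. Define $Y$ as
in \eqref{doob} with $(\beta,\gamma)=e^{\lambda t}\delta(\bar p,\bar q)$. The
computation that gave \eqref{ibp}, followed by \eqref{doob}, shows that
\begin{align*}
\|\delta(\bar p,\bar q)\|_\lambda^2
&=E\int_0^T\big(\delta H_x^*\cdot Y+\delta H_y^*\cdot Y_\tau\big)dt
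\le2L\|\delta(p,q)\|_\lambda
\Big(\int_0^Te^{-\lambda t}E\sup_{s\le t}|Y_s|^2dt\Big)^{1/2}\\
&\le2L\sqrt{c/\lambda}\;\|\delta(p,q)\|_\lambda\,
\|\delta(\bar p,\bar q)\|_\lambda .
\end{align*}
The map is therefore a contraction for $\lambda>4cL^2$.
\end{proof}

\begin{remark}\label{rem:hyp}
Two of our hypotheses are not written out in \cite{LH}.

(i) That paper uses the derivatives of $f$ and $g$ but states no growth condition.
Condition (A3) is the usual one, and some such condition is needed. Take $T=2$,
$U=[0,1]$, $x_0=0$, $f=0$ and
\[
dX^1_t=\one_{\{t\le1\}}u_t\,dt,\qquad dX^2_t=\one_{\{t>1\}}dW_t,\qquad
g(x)=-x_1+x_1^2e^{x_2^2}.
\]
Then $J(u)=+\infty$ unless $X^1_T=0$ almost surely, so $u^*=0$ is optimal. However,
$p=(-1,0)$, $q=0$ and $\Gamma=-1$ on $[0,1]$, which violates \eqref{mp}.

(ii) That paper requires only $u\in\HH$. This implies $u_\tau\in\HH$ when $\theta'$
or $U$ is bounded. Otherwise \eqref{state} may be undefined, as it is for
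$\tau(t)=t^2$, $\sigma=v$ and $u_t=t^{-1/3}$. Suppose nevertheless that one works
with all controls in $\HH$ that have a state and an integrable cost, and that $u^*$
is optimal among them. The proof of Theorem \ref{main} still applies if
$|\nabla f(t,Z_t^*+h)|\le K_t+L|h|$ and $|g_x(X_T^*+h)|\le\bar K+L|h|$ for all $h$,
with $K$ and $\bar K$ square integrable. Indeed, only bounded perturbations of
$u^*$ occur. One runs the contraction of Lemma \ref{lem:state} on $X^*+\Sp$, and
uses $K$ and $\bar K$ in the dominating functions.
\end{remark}

\section{The linear quadratic case}

Let $d=m=k=1$, $U=\R$ and $\tau(t)=at$ with $0<a<1$. Take
\begin{gather*}
b=b^1_tx+b^2_ty+b^3_tu+b^4_tv,\qquad
\sigma=\sigma^1_tx+\sigma^2_ty+\sigma^3_tu+\sigma^4_tv,\\
f=\tfrac12\big(Q_tx^2+S_ty^2+R_tu^2\big),\qquad g=\tfrac12Gx^2,
\end{gather*}
with bounded deterministic coefficients, $Q,S,G\ge0$ and $R>0$. Lemma
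\ref{lem:incr} also gives the sufficiency and uniqueness statements of
\cite[Theorem 4.1]{LH}.

\begin{theorem}
An admissible control $u^*$, with adjoint solution $(p,q,N)$, is optimal for this
problem if and only if, almost everywhere,
\[
u_t^*=-R_t^{-1}\Big(b_t^3p_t+\sigma_t^3q_t+a^{-1}\one_{\{t<aT\}}
E^{\F_t}\big[b^4_{t/a}p_{t/a}+\sigma^4_{t/a}q_{t/a}\big]\Big).
\]
There is at most one optimal control, up to null sets.
\end{theorem}

\begin{proof}
The displayed equation says that $\Gamma=0$, so it is necessary by Theorem
\ref{main}. If it holds, then \eqref{incr} with $Y=X-X^*$ reads
\[
J(u)-J(u^*)=\tfrac12E\Big[\int_0^T\big(Q_tY_t^2+S_tY_{at}^2
+R_t(u_t-u_t^*)^2\big)dt+GY_T^2\Big].
\]
This is positive unless $u=u^*$ almost everywhere.
\end{proof}

\begin{example}\label{ex}
The factor $(\tau^{-1})'$ in Theorem \ref{main} cannot be omitted. Take $T=1$,
$U=\R$, $\tau(t)=t/2$, $dX_t=u_{t/2}\,dt$, $X_0=0$, $f=u^2/2$ and $g(x)=x$. Since
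$X_1=2\int_0^{1/2}u_t\,dt$,
\[
J(u)=\tfrac12E\int_0^1\big(u_t+2\cdot\one_{\{t<1/2\}}\big)^2dt-1 .
\]
The optimal control is $u_t^*=-2\cdot\one_{\{t<1/2\}}$, and $(p,q,N)=(1,0,0)$. For
$t<1/2$ we have $H_u^*=-2$, $H_v^*=1$ and $(\tau^{-1})'=2$, so $\Gamma_t=0$, as
Theorem \ref{main} asserts. Without the factor, the expression equals $-1$, and the
inequality fails for $\alpha_t=u_t^*+1$.
\end{example}

\end{document}
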